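\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Local and Global Convergence of EM for Mixed-Noise Learning with Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove convergence of the EM algorithm that learns the additive and multiplicative noise levels of a Bayesian inverse problem. This answers a question of Hagemann, Gruhlke, Stankewitz, Schillings and Steidl. If the noise-free signal has a finite first moment and the parameters are identifiable, population EM converges locally at a linear rate. No stability condition and no regularity of the prior or the forward map is needed, and no lower moment suffices. Global convergence can fail. For bounded forward maps it is restored by flipping the signs of the $n$ measured coordinates at random and adding white noise of variance of order $\sqrt n$. This order is optimal. Finally, a centered version of the flow matching algorithm reaches mean squared error $O(1/N)$ from $N$ measurements and any initial value, even if the posterior sampler has a small error that does not vanish.
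\end{abstract}

\section{Introduction}

In a Bayesian inverse problem with mixed noise, an unknown $X\in\R^d$ with known prior is observed through
\begin{equation}\label{model}
Y_\theta=F(X)+\diag\big(a^2+b^2F(X)^2\big)^{1/2}G .
\end{equation}
Here $F=(f_1,\dots,f_n)\colon\R^d\to\R^n$ is known and $G\sim\mathcal N(0,\Id)$ is independent of $X$. The task is to learn $\theta=(a^2,b^2)$ together with a sampler for the posterior.

Expectation-Maximization (EM) \cite{DLR} with a conditional normalizing flow in the E-step was proposed for this task in \cite{DeepGEM}. Hagemann, Gruhlke, Stankewitz, Schillings and Steidl \cite{source} replaced the normalizing flow by flow matching and studied the population iteration in the framework of Balakrishnan, Wainwright and Yu \cite{BWY}. That framework gives local convergence when a first-order stability (FOS) constant $\gamma$ is smaller than a curvature constant. For \eqref{model}, however, the Wasserstein estimates in \cite{source} are not integrable in the observation. They yield a stability bound with high probability, for smooth bounded $F$ and a log-Lipschitz prior. Whether EM converges is left open there, as is the case of compactly supported noise.

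We settle the convergence question and then remove the need for a good initial value. More precisely, we
\begin{itemize}
\item prove \emph{local linear convergence}, with the exact rate, for every prior and every measurable $F$ with $\E\|F(X)\|<\infty$ for which $\theta$ is identifiable (Theorem~\ref{thm:local});
\item prove \emph{global linear convergence} for bounded $F$, after a randomization of the measurements that preserves the form of \eqref{model} (Theorem~\ref{thm:global});
\item derive a global \emph{finite-sample guarantee} that tolerates an inexact flow (Theorem~\ref{thm:flow});
\item show that the first moment and the order $\sqrt n$ of the added variance are \emph{sharp}, and that even local convergence can fail for compactly supported noise.
\end{itemize}

\subsection*{Notation}
We write $\theta=(\alpha,\beta)=(a^2,b^2)$. The parameter set is a box $\Theta=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\subset(0,\infty)^2$, the Euclidean projection onto it is $\Pi$, and $\theta^*\in\Theta$ is the true parameter. The model depends on $X$ only through the signal $Z=F(X)$. We denote the likelihood by $p_\theta(y|z)$, the marginal density by $p_\theta(y)$, and posterior expectations by $\E_\theta[\,\cdot\,|y]$. With an independent uniform index $\iota\in\{1,\dots,n\}$, put
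\[
W=Z_\iota^2,\qquad V=\Var(W).
\]
The signal is \emph{non-degenerate} if $W$ is not almost surely constant. It is \emph{sign-symmetric} if its law is invariant under sign changes of individual coordinates. The Euclidean norm of vectors, matrices and tensors is $\|\cdot\|$, and $\mathcal W_1$ is the Wasserstein-1 distance. Constants $C,c>0$ depend at most on $\beta_+$, whereas constants $A$ may depend on the model. Both may change from line to line.

\subsection*{Context}
The expression of the local EM rate through missing information is classical \cite{DLR,Louis}; see \cite{KKS} for non-asymptotic versions in exponential families. It gives a contraction only when the information in the \emph{observed} data is nonsingular. Our local contribution is to prove this under a sharp condition. In \cite{source} nonsingularity is verified for the complete data.

Adding noise to both data and model is the idea of spread divergences \cite{spread}, and noise injection has also been used to accelerate EM \cite{OK}. Katsevich and Bandeira \cite{KB} and Fan, Sun, Wang and Wu \cite{FSWW} showed that likelihood maximization approaches moment matching at high noise. Our global argument builds on this idea. Their expansions concern noise variances that dominate $\|Z\|^2$, which is typically of order $n$, and in general spurious maxima can persist in that limit \cite{FSWW}. We exclude them for \eqref{model}, uniformly over priors, and reach the order $\sqrt n$. Moments were used to initialize EM for Poisson--Gaussian noise in \cite{JCPT}. Correcting an inexact score by simulation goes back to indirect inference \cite{GT} and is used for learned scores in \cite{JWY}.

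\subsection*{Outline}
Section~\ref{sec:back} describes the algorithms. Section~\ref{sec:conv} states the theorems and reduces them to four assumptions, which are proved for the mixed noise model in Section~\ref{sec:ver}. Section~\ref{sec:ex} contains the examples that show sharpness.

\section{Background}\label{sec:back}

Maximizing the population likelihood is the same as minimizing $D(\theta)=\mathrm{KL}(p_{\theta^*}\|p_\theta)$. With $\sigma_i=\alpha+\beta z_i^2$, the complete-data score is
\[
S_\theta(z,y)=\nabla_\theta\log p_\theta(y|z)
=\frac12\sum_{i=1}^n\Big(\frac{(y_i-z_i)^2}{\sigma_i^2}-\frac1{\sigma_i}\Big)\binom1{z_i^2}.
\]
The complete and the observed Fisher information are
\[
\I(\theta)=\Cov\big(S_\theta(Z,Y_\theta)\big),\qquad
\J(\theta)=\Cov\big(\E_\theta[S_\theta|Y_\theta]\big)\preceq\I(\theta).
\]
Without an argument they are evaluated at $\theta^*$. For $h=(h_1,h_2)$ we have
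\begin{equation}\label{eq:I}
h^{\mathrm T}\I(\theta)h=\frac n2\,\E\Big[\frac{(h_1+h_2W)^2}{(\alpha+\beta W)^2}\Big].
\end{equation}
Thus $\|h\|_\I=(h^{\mathrm T}\I h)^{1/2}$ is a norm exactly when the signal is non-degenerate.

\subsection{EM Algorithm}
Let
\[
\Q(\theta,\hat\theta)=\E_{y\sim p_{\theta^*}}\E_{\hat\theta}\Big[\log\frac{p_\theta(y|Z)}{p_{\theta^*}(y|Z)}\,\Big|\,y\Big],
\qquad g(\theta)=\nabla_1\Q(\theta,\theta).
\]
The denominator does not affect maximization in $\theta$. It keeps $\Q$ finite for heavy-tailed signals. Population EM and gradient EM are
\[
\theta^{(k+1)}\in M(\theta^{(k)}):=\argmax_{\theta\in\Theta}\Q(\theta,\theta^{(k)}),
\qquad
\theta^{(k+1)}=\Pi\big(\theta^{(k)}+\tau g(\theta^{(k)})\big),
\]
respectively. Any choice of maximizer is allowed. Jensen's inequality gives
\begin{equation}\label{eq:ascent}
D(\hat\theta)-D(\theta)\ge\Q(\theta,\hat\theta)-\Q(\hat\theta,\hat\theta).
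\end{equation}

\subsection{Flow Matching}
Conditional flow matching \cite{Lipman,source} fits a velocity field to pairs $(X,Y_\theta)$ simulated at the current parameter. Solving the resulting ODE defines a Markov kernel $q(\mathrm dx|y)$. We measure its error under the training distribution:
\[
\mathcal E(q,\theta)^2=\E_{y\sim p_\theta}\,\mathcal W_1\big(F_\#q(\cdot|y),P_{Z|Y_\theta=y}\big)^2 .
\]
Bounds on Wasserstein errors in terms of the flow matching loss can be found in \cite{Benton}. We take a bound on $\mathcal E$ as our hypothesis and do not analyze the training.

Given $\theta^{(k)}$ and a kernel $q_k$, which may depend on all earlier steps, take a new measurement $y\sim p_{\theta^*}$ and simulate $\tilde y\sim p_{\theta^{(k)}}$. Draw $x\sim q_k(\cdot|y)$ and $\tilde x\sim q_k(\cdot|\tilde y)$, and set
\begin{equation}\label{eq:alg}
\theta^{(k+1)}=\Pi\big(\theta^{(k)}+\tau_k\hat g\big),\qquad
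\hat g=S_{\theta^{(k)}}(F(x),y)-S_{\theta^{(k)}}(F(\tilde x),\tilde y).
\end{equation}
We call this the \emph{centered} update. The \emph{uncentered} update omits the second term. It is the online form of Algorithm~1 in \cite{source}.

\subsection{Randomized Measurements}
Two operations on the data preserve the form of \eqref{model}.

\emph{Sign flips.} Multiply the coordinates of each measurement by independent uniform signs, and treat these signs as part of the latent variable. The new signal is sign-symmetric, while $\theta$ and $W$ are unchanged.

\emph{Dithering at level $s$.} Add an independent $\mathcal N(0,s\,\Id)$ vector to each measurement. The result follows \eqref{model} with parameter $(\alpha+s,\beta)$, which we continue to label by $\theta\in\Theta$. Thus the same algorithms apply, with $\sigma_i$ replaced by $s+\sigma_i$.

\section{Convergence Analysis of the Population EM Operator}\label{sec:conv}

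Recall the criterion of \cite{BWY}. Suppose that, on a ball around $\theta^*$, the function $\Q(\cdot,\theta^*)$ is $\lambda$-strongly concave and the condition $\mathrm{FOS}(\gamma)$ holds, that is,
\[
\|\nabla_1\Q(M(\theta),\theta^*)-\nabla_1\Q(M(\theta),\theta)\|\le\gamma\|\theta-\theta^*\|.
\]
If $\gamma<\lambda$, then EM contracts locally with factor $\gamma/\lambda$. For mixed noise, none of this has to be assumed.

\begin{theorem}[Local Convergence]\label{thm:local}
Let the signal be non-degenerate with $\E\|Z\|<\infty$, and let $\theta^*$ be an interior point of $\Theta$. Then $\theta^*$ is the only zero of $D$, and $\kappa:=\lambda_{\min}(\I^{-1}\J)\in(0,1]$. Moreover:
\begin{enumerate}
\item[(i)] $M$ is single-valued near $\theta^*$ and
\[
\limsup_{\theta\to\theta^*}\frac{\|M(\theta)-\theta^*\|_\I}{\|\theta-\theta^*\|_\I}=1-\kappa<1 .
\]
In the coordinates $\I^{1/2}\theta$, strong concavity and FOS hold near $\theta^*$ with $\gamma<\lambda$.
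\item[(ii)] Gradient EM converges locally at a linear rate for every $0<\tau<2/\lambda_{\max}(\J)$, and in particular for every $0<\tau<2/\lambda_{\max}(\I)$.
\end{enumerate}
\end{theorem}

Non-degeneracy is necessary: if $W\equiv w$, then $p_\theta$ depends only on $\alpha+\beta w$. The theorem covers the setting of \cite[Section 4]{source}. There $F$ is bounded and continuous, the prior has full support, and some $f_i$ is non-constant, so that $f_i^2$ is non-constant too.

For bounded $F$, define
\[
K^2=\alpha_++(1+\beta_+)\sup_{i,x}f_i(x)^2,\qquad
\varrho=\begin{cases}2\sqrt n\,K^2&\text{if $Z$ is sign-symmetric},\\ 6nK^2&\text{otherwise}.\end{cases}
\]
Sign flips put every model into the first case.

\begin{theorem}[Global Convergence]\label{thm:global}
There are $C_0,c_0>0$, depending only on $\beta_+$, with the following property. Let $F$ be bounded, let the signal be non-degenerate, and dither at a level $s\ge C_0\varrho$. Put
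\[
\mu=\frac{6n(1+K^4)}{s^2},\qquad \nu=\frac{c_0V^2}{(1+K^4)^2s^2}.
\]
Then, for all $\theta^*,\theta^{(0)}\in\Theta$, every EM sequence satisfies
\[
\|\theta^{(k)}-\theta^*\|^2\le\nu^{-1}(1-\nu)^k\|\theta^{(0)}-\theta^*\|^2 .
\]
Gradient EM with $0<\tau\le c_0/\mu$ satisfies
$\|\theta^{(k)}-\theta^*\|^2\le(1-\tau\mu\nu)^k\|\theta^{(0)}-\theta^*\|^2$.
\end{theorem}

The threshold $C_0\varrho$ involves neither $d$ nor $V$. For fixed $\Theta,K,V$, sign flips and $s=C_0\varrho$ give accuracy $\epsilon$ after $O(n\log(n/\epsilon))$ iterations. If $\theta^*$ is interior, the randomization can be switched off after finitely many steps, and Theorem~\ref{thm:local} then applies to the original measurements.

\begin{theorem}[Inexact Flows and Finitely Many Measurements]\label{thm:flow}
In the setting of Theorem~\ref{thm:global}, run \eqref{eq:alg} for the dithered model with $\tau_k=2/(\mu\nu(k+2))$ and any $\theta^{(0)}\in\Theta$. Suppose that $\mathcal E(q_k,\theta^{(k)})\le\epsilon$ almost surely for all $k$. There are $\epsilon_0>0$ and $A<\infty$, depending only on $n,s,K,V,\Theta$, such that for all $N\ge1$
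\[
\E\|\theta^{(N)}-\theta^*\|^2\le
\begin{cases}
A/N&\text{for the centered update, if }\epsilon\le\epsilon_0,\\
A/N+A\epsilon^2&\text{for the uncentered update}.
\end{cases}
\]
\end{theorem}

\subsection{Sufficient Assumptions}
Put $\Gamma(\theta)=\langle g(\theta),\theta^*-\theta\rangle$. The proofs pass through four properties, all of which are established in Section~\ref{sec:ver}.
\begin{itemize}
\item[\textbf{(A1)}] (\emph{Regularity}) $\Q$ and $D$ are twice continuously differentiable,
$g(\theta)=-\nabla D(\theta)=\int p_{\theta^*}\nabla_\theta\log p_\theta\dd y$, $g(\theta^*)=0$, and
\[
\nabla_1^2\Q(\theta^*,\theta^*)=-\I,\qquad\nabla_2\nabla_1\Q(\theta^*,\theta^*)=\I-\J.
\]
\item[\textbf{(A2)}] (\emph{Observed information}) $\J\succ0$, and $D(\theta)>0$ for $\theta\ne\theta^*$.
\item[\textbf{(A3)}] (\emph{Global alignment}) There are $0<m\le\mu$ and $C_1\ge1$ such that, for all $\theta,\hat\theta\in\Theta$,
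\begin{gather*}
\Gamma(\theta)\ge m\|\theta-\theta^*\|^2,\qquad D(\theta)\le C_1\Gamma(\theta),\\
\|g(\theta)\|^2\le C_1\mu\,\Gamma(\theta),\qquad \nabla_1^2\Q(\theta,\hat\theta)\succeq-\mu\,\Id.
\end{gather*}
\item[\textbf{(A4)}] (\emph{Bias of the E-step}) There is $A_0>0$ such that, whenever $\theta\in\Theta$ and $\mathcal E(q,\theta)\le\epsilon$, we have $\E\|\hat g\|^2\le A_0$ and
\[
\|\E\hat g-g(\theta)\|\le\begin{cases}A_0\epsilon\|\theta-\theta^*\|&\text{(centered)},\\ A_0\epsilon&\text{(uncentered)}.\end{cases}
\]
\end{itemize}

\subsection{FOS Framework}

\begin{proposition}\label{prop:local}
Let $\theta^*$ be interior, let $\I\succ0$, and assume (A1). Then $M$ is a $C^1$ map near $\theta^*$, with $M(\theta^*)=\theta^*$ and $M'(\theta^*)=\Id-\I^{-1}\J$. If (A2) also holds, then so do the conclusions of Theorem~\ref{thm:local}.
\end{proposition}

\begin{proof}
The number $-\Q(\theta^*+h,\theta^*)$ is the KL divergence between the two joint laws of $(Z,Y)$. It vanishes only if $h_1+h_2W=0$ almost surely, which by \eqref{eq:I} means $h=0$. By compactness, all maximizers of $\Q(\cdot,\theta)$ therefore tend to $\theta^*$ as $\theta\to\theta^*$. They are then interior and are zeros of $\nabla_1\Q(\cdot,\theta)$. The implicit function theorem gives the first claim.

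Under (A2), $M'(\theta^*)$ is self-adjoint for $\|\cdot\|_\I$, with nonnegative eigenvalues of which the largest is $1-\kappa$. This proves the formula in (i). In the coordinates $\I^{1/2}\theta$, at $(\theta^*,\theta^*)$, we have $\nabla_1^2\Q=-\Id$, and $\nabla_2\nabla_1\Q$ has operator norm $1-\kappa$. By continuity we may take $\lambda=1-\kappa/3$ and $\gamma=1-2\kappa/3$ on a small ball. Finally, the gradient EM map has the symmetric Jacobian $\Id-\tau\J$ at $\theta^*$, which gives (ii).
\end{proof}

\subsection{Global Framework}

\begin{proposition}\label{prop:global}
Under (A1) and (A3), every EM sequence satisfies
\[
\|\theta^{(k)}-\theta^*\|^2\le\frac\mu m\Big(1-\frac m{2C_1\mu}\Big)^k\|\theta^{(0)}-\theta^*\|^2 .
\]
A gradient EM step with $0<\tau\le1/(C_1\mu)$ multiplies $\|\theta-\theta^*\|^2$ by at most $1-\tau m$.
\end{proposition}

\begin{proof}
Let $h=\theta^*-\theta$, $t=m/\mu$ and $\theta^+\in M(\theta)$. Since $\theta+th\in\Theta$, \eqref{eq:ascent} and (A3) give
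\[
D(\theta)-D(\theta^+)\ge\Q(\theta+th,\theta)-\Q(\theta,\theta)
\ge t\Gamma(\theta)-\frac{\mu t^2}2\|h\|^2\ge\frac t2\Gamma(\theta)\ge\frac m{2C_1\mu}D(\theta).
\]
Moreover,
\[
\frac m2\|h\|^2\le\int_0^1\frac{\Gamma(\theta^*-rh)}r\dd r=D(\theta)\le-\Q(\theta,\theta^*)\le\frac\mu2\|h\|^2 .
\]
This proves the first claim. The second follows because $\Pi$ is nonexpansive and
\[
\|h-\tau g(\theta)\|^2\le\|h\|^2-\tau(2-C_1\mu\tau)\Gamma(\theta)\le(1-\tau m)\|h\|^2.\qedhere
\]
\end{proof}

\subsection{Inexact E-Steps}

\begin{proposition}\label{prop:flow}
Assume (A3), (A4) and $\mathcal E(q_k,\theta^{(k)})\le\epsilon$ for all $k$, and let $\tau_k=2/(m(k+2))$. Then, for $N\ge1$,
\[
\E\|\theta^{(N)}-\theta^*\|^2\le\frac{4A_0}{m^2(N+1)}+b_0 .
\]
Here $b_0=0$ for the centered update with $\epsilon\le m/(2A_0)$, and $b_0=(A_0\epsilon/m)^2$ for the uncentered update.
\end{proposition}

\begin{proof}
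Condition on the past, including $q_k$, and let $h=\theta^*-\theta^{(k)}$. In both cases (A3) and (A4) give $2\langle\E\hat g,h\rangle\ge m(\|h\|^2-b_0)$. Hence $e_k=\E\|\theta^{(k)}-\theta^*\|^2-b_0$ satisfies
\[
e_{k+1}\le\frac k{k+2}\,e_k+\frac{4A_0}{m^2(k+2)^2}.
\]
The claim follows by induction, starting from $e_1\le A_0/m^2$.
\end{proof}

\section{Verification of Assumptions for the Mixed Noise Model}\label{sec:ver}

\subsection*{Assumption (A1)}
This holds for every law of $Z$. Restrict all parameters, including $\theta^*$, to an arbitrary box $[l_-,l_+]^2\subset(0,\infty)^2$, and put
\[
T=\sum_i\frac{(y_i-z_i)^2}{1+z_i^2},\qquad \underline\theta=(l_-,l_-),\qquad\bar\theta=(2l_+,2l_+).
\]
We have $l_-(1+z_i^2)\le\sigma_i\le l_+(1+z_i^2)$. Therefore $\log p_\theta(y|z)-\log p_{\theta^*}(y|z)$ and its first two derivatives in $\theta$ are bounded by $A(1+T)$, and
\[
p_\theta(y|z)\ge A^{-1}p_{\underline\theta}(y|z),\qquad e^{T/(4l_+)}p_\theta(y|z)\le A\,p_{\bar\theta}(y|z).
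\]
Since $p_{\bar\theta}(y|z)$ is bounded, we may differentiate under the prior integral for fixed $y$. The $y$-integrands of $\Q$ and $D$, and their derivatives up to order two, are then bounded by $A\sup_\theta\E_\theta[(1+T)^3|y]$. For $0<r\le1$, Jensen's inequality gives
\[
\E_\theta[(1+T)^3|y]\le A_r\,\E_\theta[e^{T/(4l_+)}|y]^r\le A_r\big(p_{\bar\theta}(y)/p_{\underline\theta}(y)\big)^r .
\]
Using $p_{\theta^*}\le Ap_{\bar\theta}$ and the joint convexity of $(x_1,x_2)\mapsto x_1^{1+r}x_2^{-r}$, we get
\[
\int\big(p_{\bar\theta}/p_{\underline\theta}\big)^rp_{\theta^*}\dd y
\le A\,\E\int p_{\bar\theta}(y|Z)^{1+r}p_{\underline\theta}(y|Z)^{-r}\dd y .
\]
The inner integral does not depend on $Z$. It is finite when $(1+r)/(2l_+)>r/l_-$, and hence for small $r$.

Dominated convergence now gives the required smoothness. The identities in (A1) follow from $\nabla_\theta\log p_\theta(y)=\E_\theta[S_\theta|y]$, the information identity for the Gaussian likelihood, and
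\[
\nabla_2\nabla_1\Q(\theta^*,\theta^*)=\E\Cov(S_{\theta^*}|Y_{\theta^*})=\I-\J .
\]

\subsection*{Assumption (A2)}
Let the signal be non-degenerate with $\E\|Z\|<\infty$. For $r>0$, choose a function $\psi_r$ with $\psi_r''(y)=e^{-y^2/(2r)}$. It is Lipschitz. Set $\Psi_r(y)=\frac1n\sum_i\psi_r(y_i)$. The heat equation, applied conditionally on $Z$, gives for the derivative in a direction $h$
\begin{equation}\label{eq:test}
\partial_h\E\Psi_r(Y_\theta)=\E\big[\Psi_r(Y_\theta)\langle h,S_\theta\rangle\big]
=\tfrac12\E\big[(h_1+h_2W)\varphi_{r,\theta}(W)\big],
\end{equation}
where
\[
\varphi_{r,\theta}(w)=\sqrt{\frac r{r+\alpha+\beta w}}\,\exp\Big(-\frac w{2(r+\alpha+\beta w)}\Big).
\]
Integration over $Z$ is justified because $\E[\,|\Psi_r|\,\|S_\theta\|\mid Z]\le A_r(1+\|Z\|)$, locally uniformly in $\theta$.

Suppose that (A2) fails. Then there is $h\ne0$ with $h^{\mathrm T}\J h=0$ or $p_{\theta^*+h}=p_{\theta^*}$. In the first case $\E[\langle h,S_{\theta^*}\rangle|Y_{\theta^*}]=0$, and we put $\varphi_r=\varphi_{r,\theta^*}$. In the second case we integrate \eqref{eq:test} along the segment and put $\varphi_r=\int_0^1\varphi_{r,\theta^*+th}\dd t$. Either way,
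\[
\E[(h_1+h_2W)\varphi_r(W)]=0\qquad\text{for all }r>0.
\]
The function $\varphi_r$ takes values in $(0,1)$, is strictly decreasing, and tends to $1$ pointwise as $r\to\infty$.

Necessarily $h_2\ne0$, and so $\E[W\varphi_r(W)]=-(h_1/h_2)\E\varphi_r(W)$. Letting $r\to\infty$, Fatou's lemma shows that $\E W<\infty$, and dominated convergence then gives $-h_1/h_2=\E W$. For an independent copy $W'$ we obtain
\[
0=2\Cov(W,\varphi_r(W))=\E\big[(W-W')(\varphi_r(W)-\varphi_r(W'))\big]<0,
\]
a contradiction. With Proposition~\ref{prop:local}, this proves Theorem~\ref{thm:local}.

\begin{remark}[Explicit Local Rate]
Assume $\E\|Z\|^8<\infty$. Let $T_2=\frac1n\sum_iY_i^2$ and $T_4=\frac1n\sum_iY_i^4-6\bar tT_2$, where $\bar t$ is the mean of $T_2$ under $\theta^*$. At $\theta^*$, their means have directional derivatives $\bar h=h_1+h_2\E W$ and $6(1+\beta^*)Vh_2$. By Cauchy--Schwarz, the squares of these derivatives are at most $h^{\mathrm T}\J h$ times the respective variance. By \eqref{eq:I}, $h^{\mathrm T}\I h\le n(\bar h^2+h_2^2V)/(2(\alpha^*)^2)$. Hence
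\[
\frac1\kappa\le\frac n{2(\alpha^*)^2}\Big(\Var T_2+\frac{\Var T_4}{36(1+\beta^*)^2V}\Big).
\]
For fixed $\Theta,K,V$, this is $O(n)$ for every prior, and $O(1)$ if the $Z_i$ are independent.
\end{remark}

\subsection*{Assumption (A3)}
Now let $F$ be bounded, let $V>0$, and assume $\eta:=\sqrt{\varrho/s}\le1/4$. For the rest of this section, $p_\theta,S_\theta,\Q,D,g,\Gamma,\I,\J$ refer to the dithered model, while $Y_\theta$ and $\sigma_i=\alpha+\beta Z_i^2$ keep their undithered meaning. Note that
\[
v_i:=Z_i^2+\sigma_i\le K^2,\qquad\sqrt n\,K^2\le\eta^2s .
\]

\begin{lemma}[Overlaps]\label{lem:overlap}
Let $\theta\in\Theta$, let $(Z,Y)$ and $(Z',Y')$ be independent copies of $(Z,Y_\theta)$, and let $\mathcal G$ be generated by all $Z_i^2$ and $(Z'_i)^2$. Then $|\E[\langle Y,Y'\rangle^k|\mathcal G]|\le k!\,\varrho^k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Given $Z$, the $L^k$ norm of $Y_i$ is at most $|Z_i|+\sqrt{k\sigma_i}\le K\sqrt{2k}$. Minkowski's inequality gives the bound $(2nkK^2)^k\le k!(6nK^2)^k$.

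In the sign-symmetric case, work conditionally on $\mathcal G$. The $2n$ coordinates are independent and symmetric, with moment generating functions at most $e^{t^2K^2/2}$. For an independent standard normal $G_1$ and $|t|K^2<1$, it follows that
\begin{equation}\label{eq:mgf}
\E e^{tY_iY_i'}\le\E e^{t^2K^2Y_i^2/2}=\E e^{tKY_iG_1}\le\E e^{t^2K^4G_1^2/2}=(1-t^2K^4)^{-1/2}.
\end{equation}
Thus $\E e^{\langle Y,Y'\rangle/\varrho}\le(1-\frac1{4n})^{-n/2}\le2$. The odd moments vanish, so every non-constant term of the exponential series lies in $[0,1]$.
\end{proof}

Let $\phi$ be the standard Gaussian measure on $\R^n$ and $\|\cdot\|_q$ the norm of $L^q(\phi)$. For a multi-index $\mathbf k$, let $H_{\mathbf k}$ be the product of monic Hermite polynomials, so that $\|H_{\mathbf k}\|_2^2=\mathbf k!$ and $\E H_{\mathbf k}(w+G)=w^{\mathbf k}$. For a tensor $\mathsf T$ of order $k$, put $\mathrm H[\mathsf T]=\sum\mathsf T_{i_1\dots i_k}H_{e_{i_1}+\dots+e_{i_k}}$. We use three standard facts \cite[Chapters 3 and 5]{Janson}:
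\begin{equation}\label{eq:hermite}
e^{\langle u,w\rangle-\|w\|^2/2}=\sum_{k\ge0}\frac{\mathrm H[w^{\otimes k}](u)}{k!},\qquad
\|\mathrm H[\mathsf T]\|_2\le\sqrt{k!}\,\|\mathsf T\|,\qquad
\|P\|_q\le(q-1)^{k/2}\|P\|_2 .
\end{equation}
The last one is hypercontractivity, valid for $q\ge2$ and polynomials $P$ of degree at most $k$. For a symmetric matrix $B$, let $P_B=\sum_{i,l}B_{il}H_{2e_i+2e_l}$. Orthogonality gives
\begin{equation}\label{eq:PB}
\|P_B\|_2^2=8\sum_{i,l}c_{il}B_{il}^2,\qquad\text{where }c_{ii}=3\text{ and }c_{il}=1\text{ for }i\ne l.
\end{equation}

Fix $\theta\in\Theta$ and define, for $0\le t\le1$,
\[
h=\theta^*-\theta,\qquad\delta_i=h_1+h_2Z_i^2,\qquad B=\E[\delta\delta^{\mathrm T}],\qquad w_t=Y_{\theta+th}/\sqrt s .
\]
Each $\delta_i$ is a difference of two variances in $[0,K^2]$, so $|\delta_i|\le K^2$. Under the parameter $\theta+th$, the dithered measurement divided by $\sqrt s$ has the $\phi$-density
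\[
L_t(u)=\E\,e^{\langle u,w_t\rangle-\|w_t\|^2/2}.
\]
Dots denote derivatives in $t$. The important feature of the next lemma is that the error in $\ddot L_t$ is small \emph{relative} to the leading term, whatever the prior.

\begin{lemma}[Expansion]\label{lem:exp}
For $0\le t\le1$,
\[
\|L_t-1\|_8\le C\eta,\qquad
\|\dot L_t\|_8\le\frac{C(\E\|\delta\|^2)^{1/2}}s,\qquad
\Big\|\ddot L_t-\frac{P_B}{4s^2}\Big\|_8\le\frac{C\eta\|B\|}{s^2}.
\]
Moreover, $\|1/L_0\|_2\le C$.
\end{lemma}

\begin{proof}
Given $Z$, the vector $w_t$ is Gaussian with a fixed mean and covariance $\diag(\sigma_i+t\delta_i)/s$. Hence $\partial_t$ acts on conditional expectations as $\frac1{2s}\sum_i\delta_i\partial_{w_i}^2$. With $\Delta=\diag(\delta)$, we obtain for $l=0,1,2$
\[
\partial_t^lL_t=(2s)^{-l}\sum_{k\ge0}\frac1{k!}\,\mathrm H\big[\E(\Delta^{\otimes l}\otimes w_t^{\otimes k})\big].
\]
Sum and expectation may be interchanged in $L^2(\phi)$, because $\sum_k\sqrt{(k+4)!}\,\|w\|^k/k!\le Ce^{\|w\|^2}$ and $\E e^{\|w_t\|^2}<\infty$. Using an independent copy and Lemma~\ref{lem:overlap},
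\[
\big\|\E(\Delta^{\otimes l}\otimes w_t^{\otimes k})\big\|^2
=\E\big[\langle\delta,\delta'\rangle^l\langle w_t,w_t'\rangle^k\big]
\le k!\,\eta^{2k}\,\E|\langle\delta,\delta'\rangle|^l .
\]
By \eqref{eq:hermite}, the $k$-th term of the series has $L^8$ norm at most
\[
Cs^{-l}(k+4)^2(\sqrt7\,\eta)^k\big(\E|\langle\delta,\delta'\rangle|^l\big)^{1/2}.
\]
Here $\E|\langle\delta,\delta'\rangle|\le\E\|\delta\|^2$ and $\E\langle\delta,\delta'\rangle^2=\|B\|^2$. The term $k=0$ equals $1$ for $l=0$ and $P_B/(4s^2)$ for $l=2$. Summation proves the first three bounds.

If $\varrho=6nK^2$, then $\E\|w_0\|^2\le1$. Jensen's inequality gives $L_0(u)\ge e^{\langle u,\E w_0\rangle-1/2}$, and the last bound follows.

In the sign-symmetric case, conditioning on $(Z_i^2)_i$ gives $L_0(u)=\E\prod_i\ell_i(u_i)$, where
\[
\ell_i(u_i)=\E\big[\cosh(u_iw_{0,i})e^{-w_{0,i}^2/2}\,\big|\,Z_i^2\big]\ge e^{-K^2/(2s)}\ge\tfrac12 .
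\]
We have $\int\ell_i\dd\phi=1$. Also, $\int\ell_i^2\dd\phi$ is the conditional mean of $e^{w_{0,i}\tilde w_{0,i}}$, where $\tilde w_{0,i}$ is a conditionally independent copy. By \eqref{eq:mgf} it is at most $1+K^4/s^2$. Since $x^{-2}\le1-2(x-1)+8(x-1)^2$ for $x\ge1/2$, we get $\int\ell_i^{-2}\dd\phi\le1+8K^4/s^2$. Jensen's inequality now yields $\|1/L_0\|_2^2\le(1+8K^4/s^2)^n\le C$.
\end{proof}

\begin{proposition}[Global Alignment]\label{prop:key}
Let $j^2=h^{\mathrm T}\J(\theta)h$. If $\eta$ is below a constant depending only on $\beta_+$, then
\[
\Gamma(\theta)\ge\frac{j^2}4,\qquad
\chi^2(p_{\theta^*}\|p_\theta)\le Cj^2,\qquad
j^2\ge\frac{c\,nV^2}{(1+K^4)s^4}\|h\|^2 .
\]
\end{proposition}

\begin{proof}
Write $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$ for the inner product and norm of $L^2(L_0\phi)$. By Lemma~\ref{lem:exp}, Cauchy--Schwarz and \eqref{eq:hermite},
\begin{equation}\label{eq:norms}
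\|f/L_0\|_\theta\le C\|f\|_4,\qquad\|P\|_\theta\le(1+C\eta)\|P\|_2
\end{equation}
for all $f\in L^4(\phi)$ and all polynomials $P$ of degree at most four. Define $\zeta=\dot L_0/L_0$ and $R$ by $L_1/L_0=1+\zeta+R$. Then $\zeta$ is the observed score in direction $h$. Hence $\langle\zeta,1\rangle_\theta=0$, $\|\zeta\|_\theta=j$, and
\begin{equation}\label{eq:Gamma}
\Gamma(\theta)=j^2+\langle\zeta,R\rangle_\theta,\qquad
\chi^2(p_{\theta^*}\|p_\theta)=\|\zeta+R\|_\theta^2,\qquad
\langle\zeta,H_{\mathbf k}\rangle_\theta=\partial_t\E w_t^{\mathbf k}\big|_{t=0}.
\end{equation}
The remainder $R$ need not be small compared with $\zeta$. We identify its main part and show that it cancels at most about half of $j^2$.

\emph{Second moments.} Put $\bar\delta=\E\delta$ and $\bar v=\E v$. For $P=\sum_i\bar\delta_iH_{2e_i}$ we have $\langle\zeta,P\rangle_\theta=\|\bar\delta\|^2/s$ and $\|P\|_\theta\le C\|\bar\delta\|$. Therefore
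\begin{equation}\label{eq:second}
\|\bar\delta\|\le Csj,\qquad\text{and also}\qquad\|\bar\delta\|,\|\bar v\|\le\sqrt nK^2\le\eta^2s .
\end{equation}

\emph{Fourth moments.} Let $\Sigma$ be the covariance matrix of $(Z_1^2,\dots,Z_n^2)$. The Gaussian moment formulas give
\[
\partial_t\E[w_{t,i}^2w_{t,l}^2]\big|_{t=0}=\frac{c_{il}}{s^2}\E[\delta_iv_l+\delta_lv_i],
\qquad\E[\delta_iv_l]=\bar\delta_i\bar v_l+h_2(1+\beta)\Sigma_{il}.
\]
Put $U=h_2P_\Sigma/(4s^2)$ and $\omega=\|U\|_2$. By \eqref{eq:PB}, $\omega^2=\frac{h_2^2}{2s^4}\sum_{i,l}c_{il}\Sigma_{il}^2$. Thus
\[
\langle\zeta,U\rangle_\theta=(1+\beta)\omega^2+\frac{h_2}{2s^4}\sum_{i,l}c_{il}\Sigma_{il}\bar\delta_i\bar v_l .
\]
By \eqref{eq:second}, the last term is at most $C\eta j\omega$ in absolute value. On the other hand, $\langle\zeta,U\rangle_\theta\le(1+C\eta)j\omega$ by \eqref{eq:norms}. Consequently,
\begin{equation}\label{eq:fourth}
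(1+\beta)\omega\le(1+C\eta)j,\qquad\big|\langle\zeta,U\rangle_\theta-(1+\beta)\omega^2\big|\le C\eta j^2 .
\end{equation}

\emph{The remainder.} Taylor's formula gives
\[
L_0\Big(R-\frac{P_B}{8s^2}\Big)=\int_0^1(1-t)\Big(\ddot L_t-\frac{P_B}{4s^2}\Big)\dd t-(L_0-1)\frac{P_B}{8s^2}.
\]
By Lemma~\ref{lem:exp}, H\"older's inequality and \eqref{eq:hermite}, the right side has $L^4$ norm at most $C\eta\|B\|/s^2$. Now $B=\bar\delta\bar\delta^{\mathrm T}+h_2^2\Sigma$, so
\[
\frac{P_B}{8s^2}=\frac{h_2}2U+\frac{P_{\bar\delta\bar\delta^{\mathrm T}}}{8s^2}.
\]
By \eqref{eq:second}, \eqref{eq:fourth} and $|h_2|\le\beta_+$, we have $\|\bar\delta\|^2/s^2\le C\eta^2j$ and $\|B\|/s^2\le Cj$. Applying \eqref{eq:norms}, we arrive at
\begin{equation}\label{eq:R}
\Big\|R-\frac{h_2}2U\Big\|_\theta\le C\eta j .
\end{equation}

\emph{Combining the terms.} The bound on $\chi^2$ follows from \eqref{eq:Gamma}, \eqref{eq:fourth} and \eqref{eq:R}. Since $h_2=\beta^*-\beta\ge-(1+\beta)$, the same estimates give, for small $\eta$,
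\[
\Gamma(\theta)\ge j^2+\frac{h_2}2(1+\beta)\omega^2-C\eta j^2
\ge j^2-\frac12(1+\beta)^2\omega^2-C\eta j^2\ge\Big(\frac12-C\eta\Big)j^2\ge\frac{j^2}4 .
\]

\emph{Lower bound on $j$.} Write $V=V_1+V_2$, where $V_1=\frac1n\operatorname{tr}\Sigma$ and $V_2=\frac1n\sum_i(\E Z_i^2-\E W)^2$. With $\bar h=h_1+h_2\E W$, we have $\|\bar\delta\|^2=n(\bar h^2+h_2^2V_2)$ and $\|\Sigma\|^2\ge nV_1^2$. Since $V\le K^4\le s^2$, \eqref{eq:second} and \eqref{eq:fourth} imply
\[
Cj^2\ge\frac{\|\bar\delta\|^2}{s^2}+\frac{h_2^2\|\Sigma\|^2}{s^4}
\ge n\Big(\frac{\bar h^2}{s^2}+\frac{h_2^2V^2}{2s^4}\Big)
\ge\frac{nV^2}{4(1+K^4)s^4}\|h\|^2 .
\]
The last step uses $\|h\|^2\le2\bar h^2+2(1+K^4)h_2^2$.
\end{proof}

We can now check (A3), with $m=c\,nV^2/((1+K^4)s^4)$, with $\mu$ from Theorem~\ref{thm:global}, and with $C_1$ depending only on $\beta_+$. The first two inequalities follow from Proposition~\ref{prop:key} and $\mathrm{KL}\le\chi^2$. Next,
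\[
g(\theta)=\int(p_{\theta^*}-p_\theta)\nabla_\theta\log p_\theta\dd y,\qquad\J(\theta)\preceq\I(\theta)\preceq\mu\,\Id .
\]
Cauchy--Schwarz therefore gives $\|g(\theta)\|^2\le\mu\,\chi^2(p_{\theta^*}\|p_\theta)\le C_1\mu\Gamma(\theta)$. Finally,
\[
\nabla_\theta^2\log p_\theta(y|z)\succeq-(1+K^4)s^{-3}\|y-z\|^2\,\Id,
\]
and $\|y-z\|^2\le2\|y\|^2+2nK^2$ has mean at most $6ns$. This gives the bound on $\nabla_1^2\Q$.

Choose $c_0\le1/C_1$ so small that $\nu\le m/(2C_1\mu)$. Then Theorem~\ref{thm:global} follows from Proposition~\ref{prop:global}.

\subsection*{Assumption (A4)}
On $[-K,K]^n$, the map $z\mapsto S_\theta(z,y)$ is bounded and Lipschitz, both with constant $A(1+\|y\|^2)$, uniformly in $\theta\in\Theta$. This bounds $\E\|\hat g\|^2$. It also shows that
\[
e(y)=\int S_\theta(F(x),y)\,q(\mathrm dx|y)-\E_\theta[S_\theta|y]
\]
satisfies $\|e(y)\|\le A(1+\|y\|^2)\,\mathcal W_1(F_\#q(\cdot|y),P_{Z|Y_\theta=y})$.

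The exact score has mean zero under $p_\theta$. Hence the bias of the centered update is $\int e\,(p_{\theta^*}-p_\theta)\dd y$. By Cauchy--Schwarz, \eqref{eq:norms} and Lemma~\ref{lem:exp}, its norm is at most
\[
A\epsilon\,\big\|(1+\|u\|^2)(L_1-L_0)/L_0\big\|_\theta\le A\epsilon\,\|L_1-L_0\|_8\le A\epsilon\,\|h\| .
\]
The bias of the uncentered update is $\int e\,p_{\theta^*}\dd y$. The same estimate, with $L_1$ in place of $L_1-L_0$, bounds it by $A\epsilon$. This proves (A4). Since (A3) remains true when $m$ is lowered to $\mu\nu$, Theorem~\ref{thm:flow} follows from Proposition~\ref{prop:flow}.

\section{Examples}\label{sec:ex}

\subsection{A Trap below the Level $\sqrt n$}
Bad local maxima are known for Gaussian mixtures with unknown centers \cite{Jin}. The following example traps EM although the prior is known. Its signal is sign-symmetric, so sign flips have no effect on it.

\begin{proposition}\label{prop:trap}
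Let $\theta^*\in\Theta$ with $\alpha^*<\alpha_+$. There are $\alpha_1\in(\alpha^*,\alpha_+)$, $c_1>0$ and, for every sufficiently large $n$, a sign-symmetric signal with $K$ and $V>0$ independent of $n$, such that the following holds. For every dithering level $0\le s\le c_1\sqrt n$, an EM sequence with $\alpha^{(0)}\ge\alpha_1$ satisfies $\alpha^{(k)}\ge\alpha_1$ for all $k$.
\end{proposition}

\begin{proof}
Choose $r>0$ with $\beta_+r^2\le\alpha_-$ and $\alpha^*+(1+\beta^*)r^2\le\alpha_+$. Put
\[
\vartheta=\frac{\beta_-}{2+4\beta_+},\qquad
\alpha_1=\alpha^*+\Big(1+\beta^*-\frac\vartheta2\Big)r^2,\qquad
\pi_0=\frac\vartheta{4(1+\beta^*)}.
\]
Let $Z=0$ with probability $\pi_0$, and otherwise let $Z$ be uniform on $\{-r,r\}^n$. It suffices to prove
\begin{equation}\label{eq:trap}
\partial_{\alpha'}\Q(\theta',\theta)>0\qquad\text{for all }\theta',\theta\in\Theta\text{ with }\alpha'\le\alpha_1\le\alpha .
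\end{equation}
To obtain $c_1$, it is enough to show that \eqref{eq:trap} eventually holds along any sequence with $n\to\infty$ and $s/\sqrt n\to0$, where $\theta$ and $\theta'$ may vary.

Put $v_0=s+\alpha$ and $v_1=v_0+\beta r^2\le2v_0$, and define $v_0',v_1'$ from $\theta'$ in the same way. Let $\bar y=\|y\|^2/n$, where $y$ is a dithered measurement. Given either $Z=0$ or $Z\ne0$, the variance of $\bar y$ is $O((1+s)^2/n)=o(1)$. Its mean is $s+\alpha^*$ or $s+\alpha^*+(1+\beta^*)r^2$, respectively. Thus $\bar y-s$ is bounded in $L^2$, and
\[
\mathbb P(\bar y\le v_0+\vartheta r^2)\to1,\qquad\E\bar y=s+\alpha_1+\vartheta r^2/4 .
\]
Since $\log\cosh x\le x^2/2$, the log-likelihood ratio under $\theta$ of $\{Z\ne0\}$ against $\{Z=0\}$ is at most
\[
\frac n2\Big[\bar y\Big(\frac{r^2}{v_1^2}+\frac1{v_0}-\frac1{v_1}\Big)-\frac{r^2}{v_1}-\log\frac{v_1}{v_0}\Big].
\]
At $\bar y=v_0$ the bracket is at most $-\beta r^4/v_1^2$. Its slope in $\bar y$ is positive and at most $(1+2\beta)r^2/v_1^2$. For $\bar y\le v_0+\vartheta r^2$, the log-likelihood ratio is therefore at most $-n\beta_-r^4/(4v_1^2)$, which tends to $-\infty$. Hence the posterior probability $\pi(y)$ of $\{Z\ne0\}$ under $\theta$ tends to zero in $L^2$.

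Given $Z\ne0$, the posterior mean of $\langle y,Z\rangle/n$ is $\xi=\frac1n\sum_iry_i\tanh(ry_i/v_1)$. It lies in $[0,r^2\bar y/v_1]$ and so is bounded in $L^2$. It follows that
\begin{align*}
\frac{2(v_0')^2}n\,\partial_{\alpha'}\Q(\theta',\theta)
&=\E\big[(1-\pi)(\bar y-v_0')\big]+\Big(\frac{v_0'}{v_1'}\Big)^2\E\big[\pi(\bar y+r^2-2\xi-v_1')\big]\\
&=\E\bar y-v_0'+o(1)\ge\vartheta r^2/4+o(1).\qedhere
\end{align*}
\end{proof}

\begin{remark}
The trap also occurs under the smoothness assumptions of \cite{source}. Fix $n$ and $s$, and write $Z=F(X)$ with a scalar Laplace variable $X$ and a step function $F$ with finitely many jumps. Mollify $F$. The $y$-integrand of $\nabla_1\Q$, including the factor $p_{\theta^*}$, is dominated by $A(1+\|y\|^2)e^{-\|y\|^2/A}$. So $\nabla_1\Q$ is jointly continuous in $(\theta',\theta)$ and the mollification width, including width zero. By compactness, \eqref{eq:trap} persists for small widths.
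\end{remark}

\subsection{Heavy-Tailed Signals}

\begin{proposition}
For every $r\in(0,1)$ there are $\beta^*>0$ and a non-degenerate scalar signal, with finite moments of all orders in $(0,r)$, such that $\J(\alpha^*,\beta^*)$ is singular for every $\alpha^*>0$. If $\theta^*=(\alpha^*,\beta^*)$ is interior, then no bound $\|M^k(\theta)-\theta^*\|\le A\rho^k\|\theta-\theta^*\|$ with $\rho<1$ holds for all $k$ on a neighborhood of $\theta^*$.
\end{proposition}

\begin{proof}
Let $Z$ have density proportional to $|z|^{1-r}/(1+z^2)$, and put
\[
\Phi(\beta)=\int_0^\infty x^{1-r}\cos(x)\,e^{-\beta x^2/2}\dd x .
\]
For a scalar standard normal $G$ and a constant $A_r>0$,
\[
\E|1+\sqrt\beta\,G|^r=A_r\int_0^\infty\big(1-\cos(x)\,e^{-\beta x^2/2}\big)x^{-1-r}\dd x .
\]
The derivative of this function of $\beta$ is $A_r\Phi(\beta)/2$. The function equals $1-\frac12r(1-r)\beta+o(\beta)$ as $\beta\to0$, and it tends to infinity as $\beta\to\infty$. It thus has a minimum at some $\beta^*>0$, where $\Phi(\beta^*)=0$.

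For $h=(1,1)$ and $t\ne0$, the Fourier transform of the integrable function $\partial_hp_\theta$ is
\[
-\frac{t^2}2\,\E\big[(1+Z^2)e^{\mathrm itZ-t^2(\alpha+\beta Z^2)/2}\big]=-A\,|t|^re^{-\alpha t^2/2}\,\Phi(\beta).
\]
It vanishes at $\beta=\beta^*$, and hence $\J h=0$. By Proposition~\ref{prop:local}, the Jacobian of $M^k$ at $\theta^*$ has the eigenvalue one for every $k$. This excludes the stated bound.
\end{proof}

\subsection{Compactly Supported Noise}
EM is known to break down when the support depends on the parameter \cite{FZ}, and this happens here as well. Let $n=d=1$ and $F(x)=x$, with an everywhere positive prior density. Replace $G$ in \eqref{model} by a variable whose density is positive exactly on $(-1,1)$. In the E-step at $\theta$, the pair $(x,y)$ then has positive density almost everywhere on $\{(y-x)^2<\alpha+\beta x^2\}$. If $\alpha'<\alpha$ or $\beta'<\beta$, the likelihood $p_{\theta'}(y|x)$ vanishes on a subset of positive measure. The M-step objective, normalized to be zero at $\theta$, is then $-\infty$ at $\theta'$. So EM never lowers either parameter, and it does not converge to $\theta^*$ from any initial value that overestimates one of them.

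\section{Conclusions}
For Gaussian mixed noise and integrable signals, identifiability alone gives local linear convergence of population EM. For bounded forward maps, sign flips and dithering at a level of order $\sqrt n$ make the convergence global for every prior, and no smaller order does so in general. Centering the update gives consistency at the rate $1/N$ in mean squared error with a sampler of fixed, sufficiently high accuracy.

Two questions remain. Without sign flips, our bounds place the worst-case dithering level between the orders $\sqrt n$ and $n$. Also, Theorem~\ref{thm:flow} assumes the accuracy $\epsilon_0$ of the learned flow, and we have not determined the training effort needed to reach it.

\end{document}
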